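# An Approximation Scheme for Mobile Charging and Lossy Energy Sharing in Networks of Bounded Local Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Wireless Charging Vehicle (WCV) uses one battery to drive through the plane and to charge sensors, which then pass energy on over lossy links. Maximizing the satisfied demand is the JOIN-ME problem of Liu et al. They state a ratio of $\frac18(1-1/e)$, for a relaxed budget that is already large enough to drive to every sensor. We give a randomized $(1-\varepsilon)$-approximation that works for every budget and never exceeds it. For $n$ sensors, its running time on a real RAM is $(n\kappa/\varepsilon)^{O(\Delta\varepsilon^{-3}\log(1/\varepsilon))}$ times a polynomial in the input length. Here $\kappa$ is the ratio of the largest demand or single charge to the smallest demand, and $\Delta$ is the largest number of mutually unlinked sensors within one loss range. This is a polynomial-time approximation scheme when $\Delta$ is constant and $\kappa$ is polynomially bounded. If either condition is dropped, some fixed ratio below one is NP-hard to achieve. Under Gap-ETH, the exponent must grow linearly with $\Delta$. The main tool is a code that describes the energy crossing a boundary by its marginal utilities instead of its amounts.**

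***Index Terms*—Mobile Charging, Energy Sharing, Orienteering, Generalized Flow, Approximation Scheme**

## I. Introduction

A WCV keeps a sensor network alive by driving to sensors and charging them, but the driving consumes energy that could have been delivered. Energy sharing [2] lets one stop serve many sensors, at the price of a loss on every link. Liu, Kong, Gao, Dai, Gao and He [1] combined the choice of route, charges and transfers into one problem, called JOIN-ME.

Their guarantee of $\frac18(1-1/e)\approx0.079$ allows the budget to be exceeded. It also assumes a budget that pays for driving any tour through all sensors. Sharing matters most in the opposite case, where much of the network cannot be visited. This raises the question of whether a nearly optimal plan can be computed for the battery that the WCV actually has.

Two obstacles arise. First, a tour that is longer by a factor $1+\varepsilon$ may leave no energy for charging. Second, sharing couples distant decisions. When demands vary polynomially, a charge can still be useful after $\Theta(\log n)$ long hops. A geometric dynamic program must then track $\Theta(\log n)$ crossing points on a boundary. Rounding each crossing amount to a power of $1+\varepsilon$ leaves $n^{\Theta(\log\log n)}$ states.

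We handle the first obstacle with the excess method from orienteering [3], [4]. For the second, we record how much utility each crossing point adds to the preceding ones. These increments have a bounded sum, so for fixed $\varepsilon$ the longest boundaries need only a constant number of bits per point.

Our contributions are the following. The parameters $\Delta$ and $\kappa$ are defined in Section II-B.

- We give a $(1-\varepsilon)$-approximation for JOIN-ME with a strict budget, charging caps, and sensor-dependent demands and efficiencies (Theorem 2). It runs in polynomial time for constant $\Delta$ and polynomially bounded $\kappa$. For a fixed loss coefficient, $\Delta$ is constant for fixed-range links at any sensor density, and for arbitrary links at bounded density.
- We show that neither restriction can be dropped unless P = NP, and that the exponent $\Theta(\Delta)$ is optimal under Gap-ETH (Theorem 1).
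- We prove a rounding lemma for lossy supplies (Lemma 2). Its number of codewords does not depend on the range of the amounts, and its error bound holds whatever other supplies are present.

## II. Charging Model and Problem Formulation

### A. Charging Model Description

We use the model of [1] with continuous charges. A set $S$ of $n$ sensors and a base $o$ occupy distinct points of the plane, with Euclidean distances $d_{ij}$. Sensor $i$ has demand $e_i>0$.

*a) WCV charging:* The WCV follows a closed tour $T$ through $o$. It gives each visited sensor a charge $x_i\in[0,E_{\max}]$ at efficiency $\eta_i\in(0,1]$. Other sensors have $x_i=0$. The plan $(T,x)$ is *feasible* if
$$\alpha|T|+\sum_i x_i/\eta_i\le C_{\max},\tag{1}$$
where $|T|$ is the tour length and $\alpha$ is the travel cost per unit length.

*b) Energy sharing:* The input contains an arbitrary set of directed links. A link from $i$ to $j$ has efficiency $\max\{1-pd_{ij},0\}$, where $p>0$. We call $1/p$ the *loss range*. Let $\gamma_{ij}$ be the largest product of efficiencies along a path from $i$ to $j$, with $\gamma_{ii}=1$. Then
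$$\gamma_{ij}\gamma_{jk}\le\gamma_{ik},\qquad \gamma_{ij}\le \exp(-pd_{ij}).$$

For $z,z'\in\mathbb R_+^S$, write $z\to z'$ if there are transfers $f_{ij}\ge0$, $i\ne j$, with
$$z_j+\sum_i\gamma_{ij}f_{ij}-\sum_i f_{ji}\ge z'_j\quad\text{for all }j.\tag{2}$$
Such relations can be added and chained, and a summand common to both sides can be cancelled.

We may always assume *direct shipments*: numbers $f_{ij}\ge0$, now including $i=j$, with $\sum_jf_{ij}\le z_i$ and $\sum_i\gamma_{ij}f_{ij}\ge z'_j$. To see this, take a solution of (2) with the least total transfer. If $j$ both received from $i$ and sent to $k$, shipping a small amount directly from $i$ to $k$ would lower the total. So no sensor does both, and $f_{ii}$ can be the part of $z_i$ that is not sent.

### B. Problem Formulation

For a region $Q$, the utility that a supply $z$ can give to the sensors in $Q$ is
$$F_Q(z)=\max\Big\{\sum_{j\in S\cap Q}\min\{\hat e_j/e_j,1\}:\ z\to\hat e\Big\}.$$
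Transfers may pass outside $Q$. We write $U(z)$ when $Q$ is the whole plane.

**Definition 1** (JOIN-ME [1])**.** *Find a feasible plan $(T,x)$ that maximizes $U(x)$. The maximum is denoted by* OPT.

**Definition 2** (Parameters)**.** *The local independence $\Delta$ is the largest size of a set of sensors with pairwise distances at most $1/p$ in which no two are linked in both directions. The energy ratio is $\kappa=M/e_{\min}$, where $M=\max\{E_{\max},\max_ie_i\}$ and $e_{\min}=\min_ie_i$.*

If all pairs are linked, then $\Delta=1$. If all pairs within distance $R$ are linked, as with the distance limit in the experiments of [1], a packing argument gives $\Delta=O(1+(pR)^{-2})$. For arbitrary links, $\Delta$ is at most the largest number of sensors in a disk of radius $1/p$.

The input is rational. Since (1) compares sums of square roots exactly, our algorithm uses a real RAM with square roots, floors and uniform random numbers. All its linear programs are generalized minimum-cost flow problems, which can be solved in strongly polynomial time [5]. From now on, lengths and $\alpha$ are scaled so that $p=1$.

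### C. Hardness of Approximating JOIN-ME

We use a standard gap problem [6], [7]. There are constants $d$ and $\beta>0$ such that, given an integer $K$ and an $N$-vertex graph of maximum degree at most $d$, the following cases are NP-hard to distinguish:

- *Yes:* some $K$ vertices cover all edges.
- *No:* every $K$ vertices leave at least $\beta N$ edges uncovered.

Randomized Gap-ETH [8], [9] asserts that some constant-gap version of 3SAT with linearly many clauses requires exponential randomized time. The reduction to the problem above has linear size. Under this hypothesis, the two cases therefore cannot be distinguished in time $O(2^{\delta N})$, for some $\delta>0$.

**Theorem 1.** *There are constants $\varepsilon_0,c>0$ such that achieving ratio $1-\varepsilon_0$ for JOIN-ME is*

1. *NP-hard when $\kappa\le n$ and $\Delta$ is unrestricted;*
2. *NP-hard when $\Delta$ is at most an absolute constant and $\kappa$ is unrestricted;*
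3. *impossible in time $O(n^{c\Delta_0})$ on instances with $\kappa\le n$ and $\Delta\le\Delta_0$, for every sufficiently large fixed $\Delta_0$, under randomized Gap-ETH.*

*Proof:* Let $\mathcal E$ be the edge set, and assume that $N$ is large. Fix an integer $1\le h\le N$, and put $\sigma=1/h$, $g=\lceil N/h\rceil$ and $E_{\max}=1$.

*Sites.* The points $(i\sigma,0)$ and $(i\sigma,-\sigma)$, $0\le i\le N$, form a cycle of $2N+2$ steps of length $\sigma$. One of them is the base. Each of the others is a *cycle site*, holding $d$ unlinked sensors of demand 1.

Vertex $v\in\{1,\dots,N\}$ has a *vertex site* at $((v-\frac12)\sigma,\frac{\sqrt3}2\sigma)$, holding one terminal sensor for each incident edge. All sites and the base are at least $\sigma$ apart. Inserting a vertex site into the cycle adds exactly $\sigma$ to its length.

*Wires.* For the $t$-th edge $uv$, draw a line from site $u$ up to height $1+t\sigma/d$, then horizontally, then down to site $v$. Its length is between 1 and $5g$. Divide it into at most $20g$ equal steps of length between $1/5$ and $1/4$, and put a relay sensor at every inner division point. Link consecutive sensors in both directions, including the two terminals of this edge. There are no other links.

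One relay on each wire is its *sink* and has demand $2^{-20g}$. All other relays and all terminals have demand $N^2$.

Perturb the sensors to distinct rational points, so slightly that the length of any tour changes by less than $\sigma/4$. Every link has efficiency at least $1/2$, so a full charge at either terminal satisfies the sink. A unit disk meets $O(h)$ sites and $O(dh)$ straight wire pieces, and contains $O(1)$ relays of each piece. Hence $\Delta\le c_0h$ for a constant $c_0$. Also, $\kappa=N^22^{20g}$.

*Costs.* Set $\alpha=16dN/\sigma$ and $C_{\max}=\alpha\sigma(2N+K+5/2)$. The sensors at sites, of which there are at most $4dN$, have charging efficiency 1. Relays have efficiency $2^{-20g}/C_{\max}$.

*The gap.* Put $Z=d(2N+1)+|\mathcal E|\le4dN$. In the Yes case, visit the cycle and the $K$ covering sites, and charge all their sensors fully. The charging costs at most $\alpha\sigma/4$, so the plan is feasible. Its utility is at least $Z$.

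In the No case, a feasible tour visits at most $2N+1+K$ sites. If it misses $t$ cycle sites, it visits at most $K+t$ vertex sites, and these cover at most $|\mathcal E|-\beta N+dt$ edges. The sinks of the remaining edges can receive only energy charged to relays, which gives them total utility at most 1. Sensors of demand $N^2$ contribute at most $(4dN+1)/N^2\le1$. Thus $\mathrm{OPT}\le Z-\beta N+2$, and ratio $1-\varepsilon_0$ with $\varepsilon_0=\beta/(8d)$ separates the cases.

*Parameters.* Taking $h=1$ proves part 2. For the other parts, add unreachable, unlinked, widely spaced sensors of demand 1 until $n\ge\kappa$. Then $n=O(\kappa)$. Taking $h=N$ proves part 1.

Taking $h=\lfloor\Delta_0/c_0\rfloor$ gives $\log_2n\le40c_0N/\Delta_0+O(\log N)$. With $c=\delta/(50c_0)$ and large $\Delta_0$, building the instance and running an $O(n^{c\Delta_0})$-time algorithm takes time $O(2^{\delta N})$. This proves part 3. ■

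## III. MCRS Algorithm

We call our algorithm Marginal-Coded Routing and Sharing (MCRS). Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. The largest charge that a feasible plan can give to one sensor is
$$\bar x=\max_i\min\{E_{\max},\ \eta_i(C_{\max}-2\alpha d_{oi})\}.$$
We assume $\bar x>0$, since otherwise $\mathrm{OPT}=0$. A sensor that keeps its own charge has utility at least $x_i/M$, and a unit of energy is worth at most $1/e_{\min}$. Hence, for every feasible $x$,
$$\sum_ix_i/M\le\mathrm{OPT},\qquad \bar x/M\le\mathrm{OPT}\le n\bar x/e_{\min}.\tag{3}$$
Charges will be multiples of $\nu=\varepsilon\bar x/(n\kappa)$, and recorded utilities will be multiples of $\mu=\varepsilon\bar x/(nM)$.

### A. Dissection and Portals

Let $D=\ln(\kappa/\varepsilon)$. Let $b=\varepsilon2^J$, where $J$ is the least integer with $b\ge D/\varepsilon$. Let $L$ be the least of $b,2b,4b,\dots$ that is at least the diameter of $S\cup\{o\}$.

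Rotate the axes uniformly at random, and take a uniformly shifted grid of spacing $L$. A $2\times2$ array of grid squares contains all points and forms the root of a quadtree. Split a nonempty square into four children whenever its side exceeds $\varepsilon$ or it contains two or more points. Almost surely, no point lies on a dividing line, and no segment between two points passes through a corner.

Squares of side $b$ are *blocks*, and squares of side $\varepsilon$ are *cells*. A square of side $b2^{-r}$ has *depth* $r$, so blocks have depth 0 and cells have depth $J$. Put
$$\delta_r=\frac{\varepsilon}{(r+1)^2}\ \ (1\le r<J),\qquad\delta_J=\varepsilon,\qquad\lambda_r=(1-2\delta_r)^2.$$

Let $Q$ have depth $r\in[1,J]$. Its *border sensors* are its sensors within distance 1 of its boundary. Divide $Q$ into tiles by a grid of spacing $\delta_r$ anchored at a corner. In each tile, greedily choose a maximal set of border sensors of which no two are linked in both directions. The chosen sensors are the *portals* $\Pi_Q$.

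By maximality, every border sensor is a portal or is linked in both directions to a portal of its tile. Assign it to one such portal. A cell is a single tile, and all its sensors are border sensors. For a cell $Q$, let $t_Q(x)$ be the vector that gives each portal the total charge of the sensors assigned to it.

### B. Energy Sharing Strategy

Algorithm 1 builds a list of supply vectors on a set of portals. Each vector is determined by the utility increments of its coordinates.

> **Algorithm 1: Marginal Codebook**
>
> **Input:** a utility function $G$ of the supplies at $h$ portals, a step $\theta>0$, an integer $H$.
>
> 1. **for** all nonnegative integers $u_1,\dots,u_h$ with sum at most $H$ **do**
> 2. &emsp;for $a=1,\dots,h$, let $y_a\ge0$ be least with $G(y_1,\dots,y_a,0,\dots,0)=\theta(u_1+\dots+u_a)$;
> 3. &emsp;if all $y_a$ exist, add $y$ to the codebook.

Let $\mathcal W=\{2^i\nu/M:0\le i\le\lceil\log_2(n^2\kappa^2/\varepsilon)\rceil\}$. These are guesses for the utility of a block.

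Consider a square $Q$ of depth $r\in[1,J]$ in a block $B$. For every $W\in\mathcal W$, run Algorithm 1 on $\Pi_Q$ with
$$H=|\Pi_Q|\,8^r/\varepsilon,\qquad\theta=W/H.\tag{4}$$
The union of the outputs for $G=F_B$ is the *export book* $\mathcal Y_Q$. The union for $G=F_Q$ is the *import book* $\mathcal Z_Q$. For blocks and for squares without portals, both books are $\{0\}$.

**Definition 3** (Sharing certificate)**.** *A certificate for $x$ chooses $y_Q\in\mathcal Y_Q$ and $z_Q\in\mathcal Z_Q$ for every square of depth $0,\dots,J$, such that*
$$y_Q\le(1-2\varepsilon)\,t_Q(x)\quad\text{for every cell }Q,\tag{5}$$
$$z_Q+\sum_{Q'}y_{Q'}\ \to\ y_Q+\sum_{Q'}z_{Q'}\quad\text{for every other such }Q,\tag{6}$$
*where $Q'$ ranges over the children of $Q$. Its value is $\sum_{\text{cells }Q}\mu\lfloor F_Q(z_Q)/\mu\rfloor$.*

### C. Route and Energy Allocation Strategy

Put $k=1+1/\varepsilon$, $m=84k$ and $q=4m+9$. List the points of a tour in order, starting at $o$. A *run* in $Q$ is a maximal consecutive sublist inside $Q$. The tour is *light* if it has at most $q$ runs in every square.

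A partial plan in $Q$ consists of at most $q$ vertex-disjoint directed paths, charges on their sensors, and the part of a certificate inside $Q$. One path must start at $o$ if $o\in Q$. The *state* of a partial plan lists the first and last point of each path, together with the following data.

| Position of $Q$ | Additional data |
|---|---|
| Strictly inside a cell | Total charge in $Q$ assigned to each portal of that cell |
| Depth $0,\dots,J$ | $y_Q$, $z_Q$, and the value collected in $Q$ |
| Larger than a block | The value collected in $Q$ |

> **Algorithm 2: MCRS**
>
> 1. Build the random dissection, the portals and the books.
> 2. Process the squares bottom-up. For each state, store the least travel and charging energy of a partial plan with that state.
> 3. At a leaf, try omitting its sensor, or visiting it with each charge in $\nu\mathbb Z\cap[0,\bar x]$. The base is always visited.
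> 4. At any other square, try all choices of child states and all ways to concatenate their paths by straight edges into at most $q$ paths. Add up the charge totals or values.
> 5. At depths $0,\dots,J$, also try all $y_Q,z_Q$ that satisfy (5) or (6). At a cell, the value is $\mu\lfloor F_Q(z_Q)/\mu\rfloor$. Discard values above $n\bar x/e_{\min}$.
> 6. At the root, close each state that has a single path into a tour. Among those of cost at most $C_{\max}$, return a plan of largest value, with transfers attaining $U(x)$.

A partial plan interacts with the rest of the plane only through its state. By induction over the quadtree, Algorithm 2 therefore maximizes the certificate value over all feasible plans with a light tour and charges in $\nu\mathbb Z$. By (3) and Lemma 6(a) below, the cutoff in Step 5 excludes none of these certificates. Energy costs are never rounded.

## IV. Theoretical Analysis

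We first bound the error of the codebooks. We then turn an optimal plan into one that Algorithm 2 considers.

### A. Analysis for the Marginal Codebook

Consider any finite set of sources, where source $a$ reaches sensor $j$ with efficiency $g_{aj}\ge0$. Its *transport utility* is
$$V(z)=\max\Big\{\sum_j\min\Big\{1,\sum_ag_{aj}f_{aj}/e_j\Big\}:\ f\ge0,\ \sum_jf_{aj}\le z_a\Big\}.$$
Every $F_Q$ has this form, by the direct-shipment property. The next property is known for generalized flows [10]. We include the short proof.

**Lemma 1.** *$V$ is continuous and nondecreasing, and $V(0)=0$. For each source $a$ and each $t\ge0$, the gain $V(z+t\mathbf 1_a)-V(z)$ is nonincreasing in $z$.*

*Proof:* We may require that no sensor receives more than its demand, which makes the objective linear. Duality gives $V(z)=\min_{\pi\ge0}\{\pi\cdot z+\phi(\pi)\}$, where
$$\phi(\pi)=\sum_j\max\Big(\{0\}\cup\{1-\pi_ae_j/g_{aj}:g_{aj}>0\}\Big).$$
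As the value of a linear program, $V$ is a minimum of finitely many nondecreasing affine functions. This gives continuity and monotonicity, and $V(0)=0$ is clear.

Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. At $\pi\wedge\pi'$, each summand of $\phi$ equals the larger of its values at $\pi$ and $\pi'$. At $\pi\vee\pi'$, it is at most the smaller. So $\phi(\pi\wedge\pi')+\phi(\pi\vee\pi')\le\phi(\pi)+\phi(\pi')$.

Let $z\le z'$, and let $\pi$ and $\pi'$ be optimal for $z+t\mathbf 1_a$ and $z'$. Then
$$\begin{aligned}(\pi\wedge\pi')\cdot(z'+t\mathbf 1_a)+(\pi\vee\pi')\cdot z&=(\pi+\pi')\cdot z+(\pi\wedge\pi')\cdot(z'-z+t\mathbf 1_a)\\&\le\pi\cdot(z+t\mathbf 1_a)+\pi'\cdot z'.\end{aligned}$$
Adding the two inequalities gives $V(z'+t\mathbf 1_a)+V(z)\le V(z+t\mathbf 1_a)+V(z')$. ■

**Lemma 2.** *Let $G$ be the restriction of a transport utility $V$ to $h$ of its sources, with all other supplies zero. Algorithm 1 produces at most $\binom{H+h}{h}$ vectors. For every supply $z$ on these sources with $G(z)\le H\theta$, it produces a vector $y\le z$ such that*
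$$V(z+w)-V(y+w)\le h\theta\quad\text{for every supply }w\ge0\text{ on all sources.}$$

*Proof:* The binomial coefficient counts the sequences in Step 1. Given $z$, we choose a sequence inductively. Let $u_a$ be the largest integer with
$$\theta(u_1+\dots+u_a)\le G(y_1,\dots,y_{a-1},z_a,0,\dots,0).$$
Monotonicity gives $u_a\ge0$. Continuity shows that $y_a$ exists and that $y_a\le z_a$. Since $\theta\sum_au_a=G(y)\le G(z)\le H\theta$, the algorithm tries this sequence.

By the choice of $u_a$, raising coordinate $a$ from $y_a$ to $z_a$ at the point $(y_1,\dots,y_a,0,\dots,0)$ gains less than $\theta$. Now pass from $y+w$ to $z+w$ one coordinate at a time. Step $a$ adds the same amount at a point that is at least as large. By Lemma 1, it also gains less than $\theta$. ■

### B. Analysis for Route and Charging Discretization

The next lemma bounds the cost of making a tour light by its excess over a short polygon, as in [4]. It uses Arora's patching [11], with a charge to consecutive crossings in the manner of [12].

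**Lemma 3.** *Fix a tour $T$, and let $P$ be the closed polygon through at most $k$ of its points, in tour order. With probability at least $3/4$, some light tour through the points of $T$ has length at most $|T|+(|T|-|P|)/k$.*

*Proof:* A *wall* is a common side of two sibling squares. Every side of a square lies in a wall or on the boundary of the root, which $T$ does not meet.

*Patching.* Consider a wall of length $s$ that $T$ crosses more than $m$ times. Call a gap between consecutive crossings *short* if its length is at most $s/m$. Fewer than $m$ gaps are not short, so the short gaps join the crossings into at most $m$ groups.

Cut the tour at all crossings of a group. On each side of the wall, join the loose ends by a path running infinitesimally close to the wall. Join the two paths across the wall by one edge if the group has odd size, and by two edges otherwise. Each path now has an even number of odd-degree vertices, so doubling some of its edges makes all degrees even. The added length is at most four times the total length of the gaps in the group.

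Do this for all groups on all such walls, always using the crossings of the original $T$. The resulting multigraph is connected and Eulerian.

*Lightness.* On each side of a square $Q$, there are at most $2m$ remaining original crossings and new edges across the wall. An added path can cross the boundary of $Q$ only by running along one of its sides and leaving at a corner. With four sides, two ends and two copies, this gives at most 16 further crossings.

An Euler tour thus enters $Q$ at most $4m+8$ times. Starting it at $o$ and shortcutting it to the original points gives at most $q$ runs in $Q$.

*Length.* Condition on the rotation. For an axis-parallel line $\ell$, let $t(\ell)$ and $t_P(\ell)$ count its crossings with $T$ and $P$. Walls of length $s$ lie on a uniformly shifted grid of spacing $s$. The expected total length of the patched gaps is therefore at most
$$\sum_s\frac1s\int_{t(\ell)>m}\ \sum_{\text{gaps }g\text{ on }\ell}|g|\,\mathbf 1[s\ge m|g|]\,d\ell\ \le\ \frac2m\int_{t(\ell)>m}t(\ell)\,d\ell.$$
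The integrals range over horizontal and vertical lines. The inequality holds because the wall lengths form a geometric sequence of ratio 2.

We have $t_P\le\min\{t,k\}$. Hence $t-t_P\ge0$, and $t\le2(t-t_P)$ whenever $t>m$. The integral of $t-t_P$ is the difference of the $\ell_1$-lengths of $T$ and $P$, whose mean over the rotation is $\frac4\pi(|T|-|P|)$. The expected added length is thus at most
$$\frac{64}{\pi m}(|T|-|P|)\le\frac{|T|-|P|}{4k}.$$
Markov's inequality completes the proof. ■

Write $x|_B$ for the restriction of $x$ to the sensors in $B$.

**Lemma 4.** *With probability at least $1/2$, there is a feasible plan with a light tour and charges $x_i\in\nu\mathbb Z$ such that*
$$\sum_{\text{blocks }B}F_B(x|_B)\ge(1-9\varepsilon)\,\mathrm{OPT}.$$

*Proof:* Fix an optimal plan $(T^*,x^*)$, with direct shipments that exceed no demand. A shipment $f_{ij}$ contributes $\gamma_{ij}f_{ij}/e_j$ to the utility. Credit this amount to $i$.

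*Making room in the budget.* Mark $o$ and walk along $T^*$. Mark a sensor whenever the credit since the last mark, including its own, exceeds $\varepsilon\,\mathrm{OPT}$. There are at most $k$ marks, and the interior of each arc between marks has credit at most $\varepsilon\,\mathrm{OPT}$. Let $P$ be the polygon of the marks.

Take the arc whose length most exceeds that of its chord, and replace it by the chord. Cancel the charges and shipments of the skipped sensors. This loses at most $\varepsilon\,\mathrm{OPT}$, and the new tour $T$ satisfies
$$|T|+(|T|-|P|)/k\le|T|+(|T^*|-|P|)/k\le|T^*|.$$
By Lemma 3, with probability at least $3/4$ we can replace $T$ by a light tour no longer than $T^*$.

*Keeping shipments within blocks.* Cancel all shipments with $d_{ij}>D$. By (3), they contribute at most
$$\exp(-D)\sum_ix_i^*/e_{\min}=\varepsilon\sum_ix_i^*/M\le\varepsilon\,\mathrm{OPT}.$$
The ends of a remaining shipment lie in different blocks with probability at most $\sqrt2D/b\le\sqrt2\varepsilon$. Cancel these shipments too. By Markov's inequality, with probability at least $3/4$ they contribute at most $6\varepsilon\,\mathrm{OPT}$.

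*Rounding.* Round each charge down to a multiple of $\nu$, and scale its shipments accordingly. This loses at most $n\nu/e_{\min}=\varepsilon\bar x/M\le\varepsilon\,\mathrm{OPT}$.

Both random events hold with probability at least $1/2$. In that case neither the tour length nor any charge has increased, so the plan is feasible. ■

### C. Analysis for the Energy Sharing Gap

**Lemma 5.** *Let $Q$ have depth $r\in[1,J]$. Then*
$$|\Pi_Q|=O\big(\Delta\, b\,2^{-r}(r+1)^4/\varepsilon^2\big).$$
*Suppose that $\gamma_{ij}>0$, and that either exactly one of $i,j$ lies in $Q$ or $i$ is a border sensor of $Q$. Then some $a\in\Pi_Q$ satisfies $\gamma_{ia}\gamma_{aj}\ge\lambda_r\gamma_{ij}$.*

*Proof:* The side $s=b2^{-r}$ of $Q$ is at least $\delta_r$, and the border sensors lie in $O(s/\delta_r^2)$ tiles. A tile has diameter at most $2\delta_r<1$, so it has at most $\Delta$ portals. This gives the count.

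Links of positive efficiency are shorter than 1. Under either hypothesis, a best path from $i$ to $j$ therefore contains a border sensor $v$ of $Q$. If $v$ is assigned to $a$, then
$$\gamma_{ia}\gamma_{aj}\ge\gamma_{iv}\gamma_{va}\gamma_{av}\gamma_{vj}\ge\lambda_r\gamma_{ij}.\qquad ■$$

**Lemma 6.** *Let $x$ have entries in $\nu\mathbb Z\cap[0,\bar x]$.*

*(a) Every certificate for $x$ has value at most $U(x)$.*

*(b) Some certificate for $x$ has value at least $(1-20\varepsilon)\sum_BF_B(x|_B)-n\mu$.*

*Proof:* (a) Condition (5) gives $x|_Q\to y_Q$ for every cell. Add these relations and all relations (6). The exports cancel, as do the imports of squares other than cells. What remains is $x\to\sum_{\text{cells}}z_Q$. Using each $z_Q$ for the sensors of $Q$ gives utility $\sum_{\text{cells}}F_Q(z_Q)$.

(b) Fix a block $B$ and put $U_B=F_B(x|_B)$. If $x|_B=0$, choose all its vectors to be zero. Otherwise $\nu/M\le U_B\le n\bar x/e_{\min}$, so some $W\in\mathcal W$ satisfies $U_B\le W\le2U_B$.

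Introduce a source $(i,Q)$ for every sensor $i$ and every square $Q\subseteq B$ of depth at most $J$. It reaches $j$ with efficiency $\gamma_{ij}$ if $j\in Q$, and with efficiency 0 otherwise. We say that its supply is *reserved for $Q$*. Supply reserved for $B$ is called *free*. Let $V$ be the transport utility of all these sources. Its restriction to the sources reserved for $Q$ is $F_Q$.

Start with the free supply $x|_B$, for which $V=U_B$. We change the supply by moving, reserving and discarding energy. Every part $v$ of every later supply therefore satisfies $x|_B\to v$, and hence
$$F_Q(v)\le F_B(v)\le U_B\le W.$$

Let $Q$ have depth $r\ge1$. By Lemma 2 and (4), we can round a free vector on $\Pi_Q$ down to a member of $\mathcal Y_Q$. Likewise, we can round a vector on $\Pi_Q$ that is reserved for $Q$ down to a member of $\mathcal Z_Q$. Whatever the other supplies are, each rounding lowers $V$ by at most
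$$|\Pi_Q|\,\theta=\varepsilon W/8^r.\tag{7}$$

*Upward pass.* Replace the supply in each cell $Q$ by $(1-2\varepsilon)t_Q(x)$. Energy moved from a sensor to its portal can return with efficiency at least $1-2\varepsilon$, so $V$ keeps at least a fraction $\lambda_J$ of its value. Round each of these vectors down to some $y_Q\in\mathcal Y_Q$. This establishes (5).

Now take $r=J-1,\dots,1$ in turn. At the start of stage $r$, the free supply is the sum of the exports at depth $r+1$. Fix optimal shipments for the current supply. For each $Q$ of depth $r$, split the free supply $\sum_{Q'}y_{Q'}$ located in $Q$ as follows.

- The part shipped to sensors of $Q$ stays where it is and becomes reserved for $Q$. Call it $w_Q$.
- Each useful shipment to a sensor outside $Q$ is sent to the portal given by Lemma 5, where it remains free. Call the resulting vector $\hat y_Q$.

Discard the rest. Every sensor can still receive at least $\lambda_r$ times its previous amount. So this step, carried out for all squares of depth $r$ together, keeps at least a fraction $\lambda_r$ of $V$. Round each $\hat y_Q$ down to some $y_Q\in\mathcal Y_Q$. Then
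$$\sum_{Q'}y_{Q'}\to w_Q+y_Q.\tag{8}$$
At the end, call the free supply $w_B$, so that (8) also holds for $B$ with $y_B=0$. For cells, put $w_Q=0$.

*Downward pass.* Put $z_B=0$ and take $r=0,\dots,J-1$ in turn. At the start of stage $r$, each square $Q$ of depth $r$ has $w_Q+z_Q$ reserved for it. Each deeper square has its vector $w_Q$, and there is no other supply. Fix optimal shipments again.

For $Q$ of depth $r$, the vector $w_Q$ is supported on portals of its children, and $z_Q$ is supported on border sensors of $Q$. A border sensor of $Q$ is also a border sensor of the child that contains it. Hence every shipment from $w_Q+z_Q$ to a sensor of a child $Q'$ starts outside $Q'$ or at a border sensor of $Q'$.

Send each useful shipment of this kind to the portal of $Q'$ given by Lemma 5, and reserve it for $Q'$. Discard the rest of $w_Q+z_Q$. Over all squares of depth $r$, this keeps at least a fraction $\lambda_{r+1}$ of $V$. Round the vector that arrives at $\Pi_{Q'}$ down to some $z_{Q'}\in\mathcal Z_{Q'}$. Then
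$$w_Q+z_Q\to\sum_{Q'}z_{Q'}.\tag{9}$$
Adding (8) and (9) and cancelling $w_Q$ gives (6).

*Total loss.* The final supply consists of the imports of the cells, each reserved for its cell. Thus $V=\sum_{\text{cells }Q\subseteq B}F_Q(z_Q)$. Each factor $\lambda_r$ was incurred twice, and (7) was incurred at most twice for each of at most $4^r$ squares of depth $r$. Since $\sum_r\delta_r<2\varepsilon$,
$$V\ge U_B\prod_{r=1}^J\lambda_r^2-2\sum_{r=1}^J4^r\frac{\varepsilon W}{8^r}\ge(1-16\varepsilon)U_B-2\varepsilon W\ge(1-20\varepsilon)U_B.$$
Sum over the blocks. At most $n$ cells contain a sensor, so rounding their utilities loses at most $n\mu$. ■

### D. Approximation Ratio Analysis

**Theorem 2.** *For every instance of JOIN-ME and every $0<\varepsilon\le1/2$, a randomized algorithm returns a plan that always satisfies the budget (1) and has utility at least $(1-\varepsilon)\mathrm{OPT}$ with probability at least $1/2$. Its running time on a real RAM is*
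$$(n\kappa/\varepsilon)^{O(\Delta\varepsilon^{-3}\log(1/\varepsilon))}$$
*times a polynomial in the input length.*

*Proof:* Step 6 of Algorithm 2 enforces the budget. By Lemmas 4 and 6(b), with probability at least $1/2$ the algorithm considers a feasible plan with a certificate of value at least
$$(1-20\varepsilon)(1-9\varepsilon)\mathrm{OPT}-n\mu\ge(1-30\varepsilon)\mathrm{OPT}.$$
Here we take $\varepsilon\le1/30$ and use $n\mu=\varepsilon\bar x/M\le\varepsilon\,\mathrm{OPT}$. By Lemma 6(a), the returned plan has at least this utility. Rescaling $\varepsilon$ gives the ratio.

For the running time, consider a codebook at depth $r$. By Lemma 2, Lemma 5 and (4), the logarithm of its size is
$$O\big(|\Pi_Q|\log(8^r/\varepsilon)\big)=O\Big(\frac{\Delta b}{\varepsilon^2}\cdot\frac{(r+1)^4\,(r+\log(1/\varepsilon))}{2^r}\Big).$$
The sequence $(r+1)^52^{-r}$ is bounded, and $b<2\ln(\kappa/\varepsilon)/\varepsilon$. Every book therefore has at most
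$$|\mathcal W|\cdot(\kappa/\varepsilon)^{O(\Delta\varepsilon^{-3}\log(1/\varepsilon))}$$
members. The same bound counts the sequences tried by Algorithm 1, and each sequence needs at most $n$ linear programs.

The other parts of a state are counted as follows.

- There are $(n+1)^{O(q)}$ lists of path ends, where $q=O(1/\varepsilon)$.
- There are at most $1+n^2\kappa/\varepsilon$ values.
- A cell has at most $\Delta$ portals, so there are at most $(1+n^2\kappa/\varepsilon)^\Delta$ vectors of charge totals.

A transition involves at most five states, one of $q^{O(q)}$ concatenations, and at most one linear program. The number of squares is polynomial in the input length and $\log(1/\varepsilon)$. Multiplying these bounds proves the theorem. ■

Taking the best of $t$ independent runs lowers the failure probability to $2^{-t}$. For $\kappa\le n$ and fixed $\varepsilon\le\varepsilon_0$, Theorems 1 and 2 show that the best possible exponent of $n$ is $\Theta(\Delta)$, assuming randomized Gap-ETH.

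## V. Related Work

Energy sharing among sensors was introduced by Zhu et al. [2]. Liang et al. [13] gave constant-factor algorithms for budgeted mobile charging without sharing. The joint model, and the observation that it calls for submodular methods, are due to Liu et al. [1]. Their routing step uses the bicriteria greedy algorithm of Zhang and Vorobeychik [14].

With a strict budget, the general tool is submodular orienteering. Chekuri and Pál [15] obtained a logarithmic ratio in quasi-polynomial time, and recent work [16]–[18] continues this line. These guarantees hold for arbitrary monotone submodular rewards, but their ratios grow with the instance. For additive rewards in the plane, Chen and Har-Peled [4] gave an approximation scheme. Theorem 2 reaches the same accuracy for rewards that are coupled by capped, lossy, multi-hop transfers.

Several of our ingredients are established. The dissection and patching come from Arora [11], the blocks follow the shifting method of Hochbaum and Maass [19], and the budget repair follows [3], [4]. Bounding the independent sets of a neighborhood is a familiar way to model wireless networks [20]. Arora, Raghavan and Rao [21] tracked assignments through portals for capacitated $k$-median, in quasi-polynomial time.

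The closest idea to Lemma 2 that we know is the decomposition of submodular set functions by large marginals, due to Gupta, Hardt, Roth and Ullman [22]. Our additions are the marginal code for real-valued supplies and the two-pass argument of Lemma 6, which makes all exports and imports codewords at once.

## VI. Conclusion

JOIN-ME has a randomized polynomial-time approximation scheme at every budget when the local independence is constant and the energy ratio is polynomially bounded. Neither condition can be dropped unless P = NP, and the dependence of the exponent on the local independence is optimal under Gap-ETH. The exponent of MCRS is large, and we make no claim about its practical speed. Our lower bound uses links that are not determined by distance alone. For purely range-limited links, the best dependence on $pR$ remains open.
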